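# Median Graphs and Graph Distributions from One Observation per Subject

Claude

*Autonomous unpublished manuscript*

**Abstract**

A population is considered in which every subject has its own Gaussian graphical model, or its own nonparanormal model with shared margins. No parametric form is imposed on the variation of the graphs or of the edge weights. The existing guarantee for the sparse median graph requires enough data to recover every individual graph. It is proved here that, under bounded spectra and the usual minimum signal condition, one observation per subject determines the entire distribution of the graphs, although in general it does not determine even the mean weight of an edge. When the nodes have bounded pools of candidate neighbors, an explicit estimator recovers the sparse median graph on $d$ nodes from $O(\log d)$ subjects, each observed once. With $T$ subjects and minimum signal $\theta$, the Gaussian minimax error for the prevalence of an edge is polynomial in $T$. Its exponent is $e^{-\Theta(1/\theta)}$ with one observation per subject, and of order $\theta$, up to logarithms, with any larger fixed number. Without the minimum signal condition, exactly $d$ observations per subject are needed. With subject-specific margins, no finite number suffices.

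## 1 Introduction

The conditional independence graph of a Gaussian vector is the sparsity pattern of its concentration matrix (Dempster, 1972). The same holds for the latent concentration matrix of a nonparanormal vector (Liu et al., 2009). If there are $d$ variables and the nonzero entries can be as small as $\theta$, recovering one such graph requires at least of order $\theta^{-2}\log d$ observations (Wang et al., 2010).

In studies of brain connectivity each of $T$ subjects has a different graph, and the target is the population. Han et al. (2013) proposed to summarize it by the *sparse median graph*, which consists of the $s$ most prevalent edges. Their estimator recovers the individual graphs and then counts edges. Its guarantee needs $n\gtrsim\theta^{-2}\log d$ observations from every subject, and its failure bound grows with $T$. This leaves open how much must be seen of each individual in order to learn the population.

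Other approaches restrict the heterogeneity. Joint estimation treats a few groups with large samples (Guo et al., 2011; Danaher et al., 2014). Zhang et al. (2021) allow small samples and recover the union of the graphs, provided that the pooled covariance is close to the inverse of a common concentration matrix. Saeed et al. (2020) recover a union graph from a finite mixture of directed models.

Mixture theory does not settle the question either. Finite Gaussian mixtures are identifiable (Yakowitz and Spragins, 1968), as are general finite mixtures observed in sufficiently large groups (Vandermeulen and Scott, 2015). For infinite Gaussian mixtures, conditions under which the mixing law is identifiable are given by Bruni and Koch (1985) and Nguyen and Nguyen (2026). Aragam et al. (2020) identify nonparametric components that are sufficiently far apart. In the present problem the mixing law is not identifiable, and two subjects with the same graph may be much farther apart than two subjects with different graphs.

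This paper shows that the graphs can nevertheless be separated from the weights, and that one observation per subject is enough. There are four results.

1. One observation per subject determines the whole distribution of the signed graph, with Hölder stability (Theorem 5.1). No sparsity is required. The result also covers Markov equivalence classes of causal models.
2. Under a bound on the candidate neighbors of each node, the sparse median graph is recovered with $n=1$ and $T=O(\log d)$ (Theorem 5.4).
3. A second observation improves the minimax exponent exponentially. Further observations improve it by at most a logarithmic factor (Theorem 5.5).
4. Neither the minimum signal condition nor the sharing of margins can be dropped (Theorems 5.6 and 5.7).

The main idea is to evaluate the concentration matrix $\Omega$ in the complex direction $c=e_j+\mathrm ie_k$. Since $\operatorname{Im}(c^T\Omega c)=2\Omega_{jk}$, subjects with a negative, absent or positive edge occupy three disjoint rectangles in the plane. Polynomials can tell these rectangles apart, and polynomials in $c^T\Omega c$ are accessible from a single observation. The use of polynomial approximation for upper bounds and moment matching for lower bounds follows Lepski et al. (1999), Cai and Low (2011) and Wu and Yang (2019).

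Section 2 collects notation and an approximation lemma. Section 3 defines the models and targets, and Section 4 the estimators. Section 5 contains the main theorems. Two applications are given in Section 6, and Section 7 concludes.

## 2 Background

Write $[d]=\{1,\dots,d\}$, and let $e_1,\dots,e_d$ be the standard basis. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector, the spectral norm of a matrix, and the total variation norm of a signed measure. For functions on $\mathbb R^d$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are the Lebesgue norms. Transposition never includes conjugation. The standard normal distribution function is $\Phi$. Constants may change from line to line.

### 2.1 Gaussian and Nonparanormal Graphs

For a covariance matrix $\Sigma$ and $S\subset[d]$, let $\Omega=\Sigma^{-1}$ and $\Omega^S=(\Sigma_{SS})^{-1}$. If $X\sim N_d(\mu,\Sigma)$ and $j,k\in S$ are distinct, then
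$$X_j\perp X_k\mid X_{S\setminus\{j,k\}}\iff\Omega^S_{jk}=0 .$$
The graph of $\Sigma$ has entries $\mathcal G_{jk}=I(\Omega_{jk}\ne0)$. By the Schur complement formula,
$$\Omega^S_{jk}=\Omega_{jk}\quad\text{if }S\text{ contains }j,\ k\text{ and all neighbors of }j.\tag{2.1}$$
One writes $X\sim NPN_d(\Sigma,f)$ if $\Sigma$ has unit diagonal, the functions $f_j$ are strictly increasing, and $(f_1(X_1),\dots,f_d(X_d))^T\sim N_d(0,\Sigma)$.

### 2.2 Polynomial Approximation

For $0<\vartheta\le1/2$, define
$$K_2=[-2,-\tfrac{3\vartheta}4]\cup[-\tfrac\vartheta4,\tfrac\vartheta4]\cup[\tfrac{3\vartheta}4,2],\qquad K_1=[-2,2]+\mathrm iK_2 ,$$
and put $\rho_1=e^{-40/\vartheta}$ and $\rho_2=\vartheta/24$. The subscript will be the number of observations per subject.

**Lemma 2.1.** *There is $A_0=A_0(\vartheta)\ge1$ with the following property. Let $n\in\{1,2\}$, and let $\chi:K_n\to\{0,1\}$ be constant on each component. For every $L\ge0$ there is a polynomial $q(y)=\sum_{r=0}^Lq_ry^r$ such that*
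$$\sup_{K_n}|q-\chi|\le A_0e^{-\rho_nL},\qquad\sum_r|q_r|\le A_0\,14^L .$$

*Proof.* Let $g$ be the Green function of $\mathbb C\setminus K_n$ with pole at infinity. The Bernstein–Walsh theorem (Ransford, 1995, Theorem 6.3.1) states the following. If $\chi$ is holomorphic on an open neighborhood $U$ of $K_n$ and $g\ge\rho$ off $U$, then the best approximation errors $E_L$ on $K_n$ satisfy $\limsup E_L^{1/L}\le e^{-\rho}$. Take $U$ to be the complement of the lines $\operatorname{Im}y=\pm\vartheta/2$ if $n=1$, and of the lines $\operatorname{Re}y=\pm\vartheta/2$ if $n=2$. It suffices to show that $g\ge2\rho_n$ on these lines.

The set $K_1$ lies in the disc of radius 3, so $g\ge\log(4/3)$ for $|y|\ge4$. The lines stay at distance at least $\vartheta/4$ from $K_1$. By Harnack's inequality, a step of length $\vartheta/8$ along a line changes $g$ by a factor of at most 3. Hence $g\ge3^{-33/\vartheta}\log(4/3)\ge2\rho_1$ there.

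For $n=2$, put $a=\vartheta/4$. The set $K_2$ lies in the preimage of $[a^2,9]$ under $y\mapsto(y-\vartheta/2)^2$. This map sends the line $\operatorname{Re}y=\vartheta/2$ to $(-\infty,0]$, where the Green function of $[a^2,9]$ is at least $\log\frac{3+a}{3-a}$. Thus $g\ge\frac12\log\frac{3+a}{3-a}\ge2\rho_2$ on this line. The other line is symmetric.

Finally, the approximants are uniformly bounded on $[1,2]\subset K_n$. Bernstein's lemma bounds them by a constant times $14^L$ on $|y|=2$. Cauchy's estimates then bound the coefficients. □

## 3 Models and Concepts

### 3.1 Models

Fix $M\ge2$ and $0<\theta\le M/2$, and set $\vartheta=\theta/M$. Let $\mathcal C$ be a collection of triples $(j,k,S)$ with $j,k\in S$ distinct. Unless stated otherwise, $\mathcal C$ consists of all triples $(j,k,[d])$.

**Definition 3.1** (Separated parameters). *The compact set $\Xi=\Xi(\theta,M,\mathcal C)$ consists of all $\xi=(\mu,\Sigma)$ such that $\|\mu\|\le M$, the spectrum of $\Sigma$ lies in $[1/M,M]$, and*
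$$\Omega^S_{jk}=0\quad\text{or}\quad|\Omega^S_{jk}|\ge\theta\qquad\text{for all }(j,k,S)\in\mathcal C.\tag{3.1}$$
*The pattern of $\xi$ is $\sigma(\xi)=(\operatorname{sign}\Omega^S_{jk})_{(j,k,S)\in\mathcal C}$.*

For the default collection, (3.1) is the minimum signal condition and $\sigma(\xi)$ is the signed graph.

Subject $t$ has a parameter $\xi^t=(\mu^t,\Sigma^t)\in\Xi$ and supplies observations $x^t_1,\dots,x^t_n$. Given the parameters, all observations are independent. Two models are considered.

- **(G)** $x_i^t\sim N_d(\mu^t,\Sigma^t)$.
- **(N)** $\mu^t=0$ and $x_i^t\sim NPN_d(\Sigma^t,f)$, where $f$ is unknown and common to all subjects.

The parameters are either fixed and arbitrary, or drawn independently from a probability measure $\Pi$ on $\Xi$, called the *population*. Let $p_\xi$ be the $N_d(\mu,\Sigma)$ density. For a signed measure $\nu$, put $p_\nu=\int p_\xi\,d\nu(\xi)$.

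### 3.2 Graph Distributions and Sparse Median Graphs

Let $\Pi_\sigma$ be the unnormalized restriction of $\Pi$ to the parameters with pattern $\sigma$. The masses $\|\Pi_\sigma\|$ form the *graph distribution*.

**Definition 3.2** (Sparse median graph). *The prevalence of a pair is $\pi_{jk}=T^{-1}\sum_t\mathcal G^t_{jk}$ for fixed subjects, and $\pi_{jk}=\Pi(\Omega_{jk}\neq0)$ for a population. The sparse median graph $\mathcal G_s^*$ consists of the $s$ most prevalent pairs. Its gap $\Delta$ is the difference between the $s$-th and $(s+1)$-th largest prevalences.*

When $\Delta>0$, this is the unique graph with $s$ edges that minimizes the mean Hamming distance to the individual graphs (Han et al., 2013, Proposition 3.3).

The next proposition shows that these targets cannot be reached by first recovering $\Pi$. Its proof uses a device that recurs below: a nonzero signed measure $\nu=\nu_+-\nu_-$ of total mass zero yields two populations
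$$\Pi_\pm=2\nu_\pm/\|\nu\|,\qquad\Pi_+-\Pi_-=2\nu/\|\nu\|.\tag{3.2}$$

**Proposition 3.3.** *In model (G) with $n=1$, $d=M=2$ and $\theta=1/4$, the population mean of $\Omega_{12}$ is not identifiable.*

*Proof.* Let $\mu=0$ and
$$\Sigma=I+\Gamma,\qquad\Gamma=\begin{pmatrix}v+w&b\\ b&v-w\end{pmatrix},\qquad\Box=\partial_v^2-\partial_w^2-\partial_b^2.\tag{3.3}$$
Since $(y_1^2+y_2^2)^2=(y_1^2-y_2^2)^2+(2y_1y_2)^2$, the operator $\Box$ annihilates the characteristic function $e^{-y^T\Sigma y/2}$. It therefore annihilates the density. Take $\nu=\Box\psi$, where $\psi\ge0$ is a smooth bump supported near $(0,0,1/3)$. Integration by parts gives $p_\nu=0$, whereas $\int\Omega_{12}\,d\nu=\int2b\psi/(\det\Sigma)^2>0$. Apply (3.2). □

## 4 Methods

In model (N), each entry $x^t_{ij}$ is first replaced by the normal score $\Phi^{-1}(R^t_{ij}/(T+1))$, where $R^t_{ij}$ is its rank among $x^1_{ij},\dots,x^T_{ij}$. Ranks are thus taken across subjects. In model (G) the data are left unchanged.

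For fixed $d$, the graph distribution is estimated by minimum distance. Let $\widehat\Pi$ be a population on $\Xi$ whose mixture distribution function is closest in supremum norm, to within $1/T$, to the empirical distribution function of $x_1^1,\dots,x_1^T$. The estimates are the masses $\|\widehat\Pi_\sigma\|$.

For large $d$ and zero means, the prevalences are estimated explicitly. Let $n\in\{1,2\}$ and $j,k\in S$. From the data of one subject form $V=\sum_{i\le n}\sum_{l\in S}x_{il}^2$ and
$$W=\begin{cases}(x_{1j}+\mathrm ix_{1k})^2,&n=1,\\(x_{1j}+\mathrm ix_{2j})(x_{1k}-\mathrm ix_{2k}),&n=2,\end{cases}\qquad a_r=\begin{cases}(2r-1)!!,&n=1,\\2^rr!,&n=2,\end{cases}$$
with $a_0=1$. Given an integer $N\ge1$, put $\delta=\vartheta/10$ and, for $l=0,\dots,N$,
$$z_l=\frac\delta2\Big(1+\frac lN\Big),\qquad\eta_l=\frac{M(1-z_l)}{z_l},\qquad\lambda_l=\prod_{l'\ne l}\frac{1-z_{l'}}{z_l-z_{l'}} .$$
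The $\lambda_l$ are the Lagrange weights for extrapolation to $z=1$. Let $\chi$ be 0 on the middle component of $K_n$ and 1 on the other two. Let $q$ be the polynomial of Lemma 2.1 with
$$L=\big\lceil\rho_n^{-1}\{\log A_0+N\log(4e^2/\delta)\}\big\rceil .$$
The subject contributes the statistic
$$\varphi^S_{jk}=\operatorname{Re}\sum_{l=0}^N\lambda_l\,z_l^{-n|S|/2}e^{-\eta_lV/2}\sum_{r=0}^L\frac{q_r}{a_r}\Big(\frac{MW}{z_l^2}\Big)^r.\tag{4.1}$$
The Gaussian weight turns a covariance entry into approximately a multiple of the corresponding concentration entry. The polynomial $q$ detects whether that entry vanishes. The extrapolation removes the unequal weighting of subjects caused by the first step.

Let $\bar\varphi_{jk}(S)$ be the average of (4.1) over subjects. Given an integer $m$, define
$$\widehat\pi_{jk}=\max_{|I|\le m}\ \min_{|J|\le m}\ \bar\varphi_{jk}(I\cup J\cup\{j,k\}),\tag{4.2}$$
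where $I,J\subset[d]$. The estimator $\widehat{\mathcal G}^*_s$ consists of the $s$ pairs $j<k$ with the largest $\widehat\pi_{jk}$.

## 5 Theoretical Properties

### 5.1 Identification

**Theorem 5.1** (One observation determines the graph distribution). *Let $\mathcal C$ be any collection of triples. There are $C,\kappa>0$, depending only on $(d,\theta,M)$, such that any two populations on $\Xi(\theta,M,\mathcal C)$ satisfy*
$$\sum_\sigma\big|\|\Pi_\sigma\|-\|\Pi'_\sigma\|\big|\le\sum_\sigma\|p_{\Pi_\sigma}-p_{\Pi'_\sigma}\|_1\le C\|p_\Pi-p_{\Pi'}\|_\infty^\kappa.\tag{5.1}$$
*In particular, in both (G) and (N), the law of a single observation determines the graph distribution. For the default collection it determines every sparse median graph with positive gap.*

*Proof.* Let $\nu$ be a signed measure on $\Xi$ with $\|\nu\|\le2$. Fix $(j,k,S)\in\mathcal C$, and let $\nu'$ be the restriction of $\nu$ to one value of $\operatorname{sign}\Omega^S_{jk}$. The main claim is that
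$$\|p_{\nu'}\|_\infty\le C\|p_\nu\|_\infty^\kappa.\tag{5.2}$$

*Step 1: partial Fourier transform.* Let $F_\xi$ be the Fourier transform of $p_\xi$ in the coordinates outside $S$, so that $F_\xi=p_\xi$ when $S=[d]$. It equals the marginal density of $X_S$ times the conditional characteristic function of $X_{S^c}$. Hence it is the exponential of a quadratic polynomial with uniformly bounded coefficients, whose part of degree two in $x_S$ is $-x_S^T\Omega^Sx_S/2$.

It follows that $F_\nu=\int F_\xi\,d\nu$ is entire, with $|F_\nu(z)|\le Ce^{C\|z\|^2}$ on $\mathbb C^d$. On $\mathbb R^d$, both $|F_\nu|$ and $|p_\nu|$ are at most $Ce^{-\|x\|^2/C}$. Bounding each function by the geometric mean of this envelope and its supremum gives
$$\|F_\nu\|_\infty+\|p_\nu\|_1\le C\|p_\nu\|_\infty^{1/2},\qquad\|p_\nu\|_\infty\le C\|F_\nu\|_\infty^{1/2}.\tag{5.3}$$
The same bounds hold for $\nu'$. It is therefore enough to prove (5.2) with $F$ in place of $p$. Put $\epsilon=\|F_\nu\|_\infty$. One may assume $\epsilon<1/2$.

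*Step 2: derivatives in a complex direction.* For real vectors $x,y$, apply the two-constants theorem to $w\mapsto F_\nu(x+wy)$ on the half-disc $\{|w|<2,\ \operatorname{Im}w>0\}$. This function is bounded by $\epsilon$ on the diameter. Evaluating at $w=\mathrm i$ gives
$$|F_\nu(z)|\le C\epsilon^\kappa e^{C\|z\|^2},\qquad z\in\mathbb C^d .$$
Let $c=(e_j+\mathrm ie_k)/\sqrt M$. For real $x$, let $\tau_r(x)$ be $(-2)^rr!$ times the coefficient of $w^{2r}$ in $F_\nu(x+wc)$. Cauchy's estimate on $|w|=\sqrt r$, together with $r!\le r^r$, yields
$$|\tau_r(x)|\le C^{r+1}\epsilon^\kappa e^{C\|x\|^2}.\tag{5.4}$$
The case $r=0$ is immediate.

*Step 3: an identity.* For each $\xi$,
$$F_\xi(x+wc)=F_\xi(x)\,e^{-\alpha w-\omega w^2/2},\qquad\omega=\frac{\Omega^S_{jj}-\Omega^S_{kk}+2\mathrm i\Omega^S_{jk}}M,$$
where $\alpha=\alpha(\xi,x)$ satisfies $|\alpha|\le C(1+\|x\|)$. The coefficient of $w^{2r}$ in the exponential factor, multiplied by $(-2)^rr!$, equals
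$$\sum_{l=0}^r\frac{(-2\alpha^2)^l}{(2l)!}\,\frac{r!}{(r-l)!}\,\omega^{r-l}.$$
Consequently, every polynomial $q$ satisfies
$$\sum_rq_r\tau_r(x)=\int F_\xi(x)\sum_{l\ge0}\frac{(-2\alpha^2)^l}{(2l)!}\,q^{(l)}(\omega)\,d\nu(\xi).\tag{5.5}$$

*Step 4: separation.* One has $|\operatorname{Re}\omega|\le1$. By (3.1), $|\operatorname{Im}\omega|\in\{0\}\cup[2\vartheta,1]$. Thus the closed disc of radius $\vartheta/4$ about $\omega$ lies in $K_1$, in the component determined by $\operatorname{sign}\Omega^S_{jk}$.

Let $\chi$ be the indicator of the component that defines $\nu'$, and take $q$ from Lemma 2.1. Cauchy's estimates give
$$|(q-\chi)^{(l)}(\omega)|\le l!\,(4/\vartheta)^lA_0e^{-\rho_1L}.$$
All derivatives of $\chi$ vanish at $\omega$, and $l!/(2l)!\le1/l!$. So the inner sum in (5.5) is within $A_0e^{-\rho_1L}e^{8|\alpha|^2/\vartheta}$ of $\chi(\omega)$. Combining this with (5.4),
$$|F_{\nu'}(x)|\le Ce^{C\|x\|^2}\big(C^L\epsilon^\kappa+e^{-\rho_1L}\big).$$
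Take $L$ to be the integer part of a small multiple of $\log(1/\epsilon)$, or let $L\to\infty$ if $\epsilon=0$. This gives $|F_{\nu'}(x)|\le C\epsilon^\kappa e^{C\|x\|^2}$ with a smaller $\kappa$. A weighted geometric mean with the bound $|F_{\nu'}(x)|\le Ce^{-\|x\|^2/C}$ removes the dependence on $x$ and proves (5.2).

*Step 5: iteration.* Start from $\nu=\Pi-\Pi'$ and apply (5.2) once for each triple in $\mathcal C$. This bounds $\|p_{\Pi_\sigma}-p_{\Pi'_\sigma}\|_\infty$ for every $\sigma$, and (5.3) gives (5.1).

In model (N), the $j$-th margin of an observation has distribution function $\Phi\circ f_j$. The law of an observation therefore determines $f$, and hence $p_\Pi$. □

**Corollary 5.2** (Consistency). *In either model, with $n=1$ and $d$ fixed, $\sum_\sigma\big|\|\widehat\Pi_\sigma\|-\|\Pi_\sigma\|\big|=O_P(T^{-\kappa/(2d+2)})$.*

*Proof.* The empirical distribution function is within $O_P(T^{-1/2})$ of the distribution function of $p_\Pi$. This remains true for normal scores. Indeed, the rescaled ranks are uniformly within $O_P(T^{-1/2})$ of the values $\Phi(f_j(x^t_{1j}))$, and copulas are Lipschitz. Hence the distribution functions of $p_{\widehat\Pi}$ and $p_\Pi$ differ by $O_P(T^{-1/2})$.

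The densities are uniformly Lipschitz. Averaging over a cube of side $h$ bounds their difference by $Ch+h^{-d}O_P(T^{-1/2})$. Take $h=T^{-1/(2d+2)}$ and use (5.1). □

### 5.2 Recovery in High Dimensions

In this subsection $A$ denotes constants depending only on $(\theta,M)$, and $C$ denotes absolute constants. For a sufficiently large absolute constant $C_0$, define
$$\Lambda_n=C_0\,\rho_n^{-1}\log^2(1/\vartheta),\qquad\gamma_n=\frac1{6M^2\Lambda_n}.$$

**Lemma 5.3.** *Let $N\ge|S|$. As a function of the data, $\varphi^S_{jk}$ is bounded by $Ae^{\Lambda_nN}$ and has Lipschitz constant at most $Ae^{\Lambda_nN}$. Suppose that the data are $N_d(0,\Sigma)$, the spectrum of $\Sigma$ lies in $[1/M,M]$, and $|\Omega^S_{jk}|\notin(0,\theta)$. Then*
$$\big|\mathbb E\varphi^S_{jk}-I(\Omega^S_{jk}\ne0)\big|\le2^{|S|+1}e^{-N/(3M^2)}.$$

*Proof.* Put $D=|S|$ and $B=I-\Omega^S/M$. The eigenvalues of $B$ lie in $[0,1-M^{-2}]$. For a symmetric matrix $Q$, let $\ell(Q)=Q_{jj}-Q_{kk}+2\mathrm iQ_{jk}$ if $n=1$, and $\ell(Q)=Q_{jk}$ if $n=2$. Then $\ell(I)=0$ and $|\ell(Q)|\le2\|Q\|$. By Wick's formula, centered Gaussian data with covariance $Q$ satisfy $\mathbb EW^r=a_r\ell(Q)^r$.

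*The mean.* Let $\eta=M(1-z)/z$. Multiplying the density of the data on $S$ by $e^{-\eta V/2}$ produces a Gaussian density with covariance $(\Omega^S+\eta I)^{-1}=(z/M)(I-zB)^{-1}$, times the constant $z^{nD/2}h(z)$, where
$$h(z)=\Big\{\frac{\det(I-B)}{\det(I-zB)}\Big\}^{n/2}.$$
The value of $\ell$ at this covariance is $z^2y(z)/M$, where $y(z)=\ell\{B(I-zB)^{-1}\}$. Therefore
$$\mathbb E\varphi^S_{jk}=\operatorname{Re}\sum_l\lambda_l\,h(z_l)\,q(y(z_l)).\tag{5.6}$$
For $0<z\le\delta$,
$$|y(z)+\ell(\Omega^S)/M|\le\frac{2z}{1-z}\le\frac\vartheta4 .$$
So $y(z_l)\in K_n$ and $\chi(y(z_l))=I(\Omega^S_{jk}\neq0)$. Moreover $0<h(z_l)\le1$ and
$$\sum_l|\lambda_l|\le\sum_l\frac{(2N/\delta)^N}{l!\,(N-l)!}\le(4e/\delta)^N.\tag{5.7}$$
By the choice of $L$, replacing $q$ by $\chi$ in (5.6) costs at most $e^{-N}$.

*The extrapolation.* It remains to compare $\sum_l\lambda_lh(z_l)$ with 1. Expand $h(z)=\sum_rh_rz^r$, where $h_r\ge0$ and $\sum_rh_r=1$. For $r\le N$, one has $\sum_l\lambda_lz_l^r=1$. For $r>N$, the divided difference formula for the interpolation error gives
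$$1-\sum_l\lambda_lz_l^r=\prod_l(1-z_l)\sum_{\substack{i_0,\dots,i_N\ge0\\ i_0+\dots+i_N\le r-N-1}}z_0^{i_0}\cdots z_N^{i_N}\ \in[0,1].$$
Let $z_*=1+1/(2M^2)$. Every eigenvalue $b$ of $B$ satisfies $0<(1-b)/(1-z_*b)\le2$. Hence
$$0\le1-\sum_l\lambda_lh(z_l)\le\sum_{r>N}h_r\le z_*^{-N}h(z_*)\le2^De^{-N/(3M^2)},$$
which proves the bias bound.

*The size.* Note that $|W|\le V$, $\|\nabla W\|\le3\sqrt V$, $\|\nabla V\|=2\sqrt V$ and $a_r\ge r!$. Since $e^{-x}x^r\le r!$ for $x\ge0$, the function $e^{-\eta V/2}W^r/a_r$ is bounded by $(2/\eta)^r$. For the same reason its gradient is bounded by $C(r+1)\sqrt\eta\,(2/\eta)^r$.

Also $2M/(\eta_lz_l^2)\le5/\delta$, $\eta_l\le2M/\delta$, $z_l^{-nD/2}\le(2/\delta)^D$ and $D\le N\le L$. By (5.7) and Lemma 2.1, both $\varphi^S_{jk}$ and its gradient are at most $A(C/\delta)^{3L}\le Ae^{\Lambda_nN}$. □

The subjects are said to have *$(m,\varepsilon)$-pools* if each node $j$ has a set $S_j$, with $|S_j|\le m$, that contains all neighbors of $j$ in all but $\varepsilon T$ subjects. The sets $S_j$ are unknown. The condition always holds with $m=d-1$ and $\varepsilon=0$.

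**Theorem 5.4** (Rate of convergence). *Let $n\in\{1,2\}$. In model (G) with zero means, or in model (N), let $\xi^1,\dots,\xi^T\in\Xi$ be arbitrary subjects with $(m,\varepsilon)$-pools. For $\alpha\in(0,1)$, put*
$$u=\varepsilon+\sqrt{\frac{\log(d/\alpha)}T},\qquad N=\Big\lfloor\frac{\log(1/u)}{2\Lambda_n}\Big\rfloor .$$
*Use the estimator (4.2), or set $\widehat\pi_{jk}=0$ if $N<2m+2$. Then, with probability at least $1-\alpha$,*
$$\max_{j<k}|\widehat\pi_{jk}-\pi_{jk}|\le A\,4^mu^{\gamma_n}.\tag{5.8}$$
*In particular, for $\Delta>0$ there are $\varepsilon_0>0$ and $C_1$, depending only on $(\theta,M,m,\Delta)$, such that*
$$\mathbb P(\widehat{\mathcal G}_s^*=\mathcal G_s^*)\ge1-\alpha\quad\text{whenever}\quad\varepsilon\le\varepsilon_0\ \text{ and }\ T\ge C_1\log(d/\alpha).$$

*Proof.* If $N<2m+2$, then $u^{\gamma_n}\ge e^{-(m+1)/6}$ and (5.8) is trivial. Otherwise let $H=Ae^{\Lambda_nN}\ge1$ be the bound in Lemma 5.3.

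Consider first Gaussian data. At most $d^{2m+2}$ triples $(j,k,S)$ enter (4.2). By Hoeffding's inequality, with probability at least $1-\alpha/2$, every $\bar\varphi_{jk}(S)$ is within $C(m+1)Hu$ of its mean.

In model (N), this argument applies to the latent Gaussian data, and the effect of using normal scores must be added. For a column $(i,j)$, the mean absolute difference between scores and latent values is the Wasserstein-1 distance between two measures. One is the empirical law of $T$ independent standard normals. The other is the uniform law on $\{\Phi^{-1}(r/(T+1))\}_{r=1}^T$. At each point, both distribution functions differ from $\Phi$ by at most $\{\min(\Phi,1-\Phi)/T\}^{1/2}$, the first in expectation. The distance thus has mean at most $CT^{-1/2}$.

The distance is also a $T^{-1/2}$-Lipschitz function of the latent values. By Gaussian concentration, it is at most $Cu$ for all columns with probability at least $1-\alpha/2$. On this event the normal scores change each $\bar\varphi_{jk}(S)$ by at most $C(m+1)Hu$.

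If $S\supset S_j$, then (2.1) and the bias bound of Lemma 5.3 apply to all but $\varepsilon T$ subjects. The remaining subjects contribute at most $2H\varepsilon$. Thus, for every such $S$ in (4.2),
$$|\bar\varphi_{jk}(S)-\pi_{jk}|\le E:=2^{2m+3}e^{-N/(3M^2)}+C(m+1)Hu .$$
Choosing $I=S_j$ shows that $\widehat\pi_{jk}\ge\pi_{jk}-E$. Choosing $J=S_j$ for each $I$ shows that $\widehat\pi_{jk}\le\pi_{jk}+E$. Since $e^{-N/(3M^2)}\le2u^{\gamma_n}$ and $Hu\le Au^{1/2}$, (5.8) follows. The median graph is recovered once the bound is below $\Delta/2$. □

### 5.3 The Value of a Second Observation

Let $R_n(T)=\inf_{\widetilde\pi}\sup\mathbb E|\widetilde\pi-\pi_{12}|$ in model (G). The infimum is over all estimators, and the supremum is over all $\xi^1,\dots,\xi^T\in\Xi$ with zero means.

**Theorem 5.5** (Minimax exponents). *There are $c,C,\theta_0>0$, depending only on $M$, such that for fixed $d\ge2$, fixed $n$, $\theta\le\theta_0$ and all sufficiently large $T$,*
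$$T^{-\exp(-c/\theta)}\le R_1(T)\le T^{-\exp(-C/\theta)},$$
$$T^{-C\theta}\le R_n(T)\le T^{-c\theta/\log^2(1/\theta)}\qquad(n\ge2).$$

*Proof.* The upper bounds follow from Theorem 5.4 with $m=d-1$, $\varepsilon=0$ and $\alpha=1/T$. The estimator is truncated to $[0,1]$ and uses at most two observations per subject.

For the lower bounds, take $d=2$; further coordinates can be independent noise. Use the parametrization (3.3), with $\|\Gamma\|\le1/4$ and with $b=0$ or $|b|\ge\beta:=2\theta$. These parameters belong to $\Xi$, since $\Omega_{12}=-b/\det\Sigma$ and $\det\Sigma<2$. Assume $\beta\le1/16$, and put $L=\lceil\log_2T\rceil+n$.

*Reduction to moment matching.* Let $P_r(x;\Gamma)$ be the coefficient of $z^r$ in the joint density of $n$ observations with covariance $I+z\Gamma$. It is a homogeneous polynomial of degree $r$ in $(v,w,b)$. After diagonalizing $\Gamma$, for complex $|z|\le2$ the density is a product of $2n$ univariate factors. Each has a variance $s$ with $|s-1|\le1/2$, and has $L^1$ norm $(|s|/\operatorname{Re}s)^{1/2}\le\sqrt2$. Cauchy's estimate gives $\int|P_r|\,dx\le2^{n-r}$.

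Suppose that a signed measure $\nu$ on these parameters annihilates $P_0,\dots,P_{2L+1}$ for every $x$, and that $\nu(b\ne0)=1$. It has total mass zero. Draw the subjects independently from the populations $\Pi_\pm$ of (3.2). The two laws of the full data differ in $L^1$ by at most $T2^{n-2L}\le1/T$. The two expectations of the sample prevalence differ by $2/\|\nu\|$. Comparing the expectations of any estimator with values in $[0,1]$ yields
$$R_n(T)\ge\frac1{\|\nu\|}-\frac1{2T}.\tag{5.9}$$

*The case $n\ge2$.* Set $v=w=0$. Consider polynomials of degree at most $L$, with the supremum norm on $[\beta^2,1/16]$. By Bernstein's lemma, evaluation at 0 has norm at most $\{(1+4\beta)/(1-4\beta)\}^L$. By the Hahn–Banach theorem, it is represented by a signed measure on this interval with at most that norm.

Lift this measure symmetrically through $b\mapsto b^2$ and subtract the unit mass at $b=0$. The resulting $\nu$ annihilates all polynomials of degree at most $2L+1$ and has $\nu(b\neq0)=1$. Its norm is at most $1+e^{C\theta L}$, and (5.9) gives the claim.

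*The case $n=1$.* By the proof of Proposition 3.3, each $P_r$ satisfies $\Box P_r=0$. Every polynomial solution $P$ of this equation with degree at most $2L+1$ obeys
$$\frac{P(v,w,\beta)+P(v,w,-\beta)}2=\sum_{r=0}^L\frac{\beta^{2r}}{(2r)!}(\partial_v^2-\partial_w^2)^rP(v,w,0).$$
Let $\psi$ be a compactly supported probability measure on $\mathbb R$, and let $\delta_b$ denote the unit mass at $b$. Then all such $P$ are annihilated by
$$\nu=\psi\otimes\psi\otimes\frac{\delta_\beta+\delta_{-\beta}}2-\sum_{r=0}^L\frac{\beta^{2r}}{(2r)!}\big\{(\partial_v^2-\partial_w^2)^r(\psi\otimes\psi)\big\}\otimes\delta_0 .$$

The measure $\psi$ is chosen by the classical construction of cutoff functions (Hörmander, 1983, Section 1.3). Let $J=\lceil2L/(e^{1/(32\beta)}-1)\rceil$ and $l_i=2\beta/(J+i)$. Let $\psi$ be the convolution of the uniform laws on $[-l_i,l_i]$ for $i=1,\dots,2L$. Its support has radius at most $2\beta\log(1+2L/J)\le1/16$, so $\|\Gamma\|\le1/4$ on the support of $\nu$.

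For $a\le2L$, differentiating the first $a$ factors shows that $\psi^{(a)}$ is a measure of norm at most $(l_1\cdots l_a)^{-1}$. Since the $l_i$ decrease, the $r$-th term in the sum defining $\nu$ has norm at most
$$\frac{\beta^{2r}}{(2r)!}\cdot\frac{2^r}{l_1\cdots l_{2r}}=2^{-r}\binom{J+2r}{2r}.$$
Summing,
$$\|\nu\|\le1+(1-2^{-1/2})^{-J-1}\le2\cdot4^{J+1}=O\big(T^{4/(e^{1/(64\theta)}-1)}\big).$$
Also $\nu(b\ne0)=1$. Inequality (5.9) completes the proof. □

### 5.4 Necessity of the Assumptions

**Theorem 5.6** (No minimum signal). *Consider populations of centered Gaussian laws with spectra in $[1/2,2]$, without condition (3.1). For $d\ge2$, the prevalences are identifiable if and only if $n\ge d$. For $d\ge3$, the same holds for $\mathcal G_1^*$ among populations with positive gap.*

*Proof.* If $n\ge d$, the characteristic function of one subject's data gives $\int e^{-\operatorname{tr}(Q\Sigma)}d\Pi$ for every positive semidefinite $Q$. This determines $\Pi$.

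Let $n<d$. Work on the first $n+1$ coordinates, and let the others be independent noise. Let $\partial$ be the symmetric matrix of operators with $\partial_{aa}=\partial/\partial\Omega_{aa}$ and $\partial_{ab}=\frac12\partial/\partial\Omega_{ab}$ for $a\ne b$. For a smooth bump $\psi\ge0$ supported near $I$, with $\psi(I)>0$, define
$$\nu=(\det\Omega)^{-n/2}\det(\partial)\{|\Omega_{12}|\,\psi(\Omega)\}.$$
The operator $\det(\partial)$ is quadratic in $\partial_{12}$, with leading coefficient $-\det(\partial_{JJ})$, where $J=\{3,\dots,n+1\}$. So $\nu$ is a finite signed measure. It is the sum of a bounded density and a measure on the hyperplane $\{\Omega_{12}=0\}$ with density $-\frac12(\det\Omega)^{-n/2}\det(\partial_{JJ})\psi$.

The density of the data is proportional to $(\det\Omega)^{n/2}e^{-\operatorname{tr}(Q\Omega)/2}$, where $Q=\sum_{i\le n}x_ix_i^T$. After integration by parts, its integral against $\nu$ contains the factor $\det Q=0$. Thus the populations (3.2) give the same law for the data. On the other hand,
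$$\nu(\Omega_{12}=0)=\pm\frac12\int_{\Omega_{12}=0}\psi\,\det(\partial_{JJ})(\det\Omega)^{-n/2}.$$
By differentiating the Gaussian integral, $\det(\partial_{JJ})(\det\Omega)^{-n/2}$ is a nonzero constant times $\int\det(Q_{JJ})e^{-\operatorname{tr}(Q\Omega)/2}dx$. This integral is positive because $|J|<n$. Hence the two populations have different values of $\pi_{12}$. Their other prevalences agree.

For the last assertion, mix each population, with weight $1/10$, into a common population whose graphs have the single edge $\{1,2\}$ or the single edge $\{1,3\}$. Choose the proportions of these two graphs so that $\pi_{13}$ lies strictly between the two values of $\pi_{12}$. The two median graphs then differ. □

**Theorem 5.7** (Subject-specific margins). *Suppose that in model (N) each subject may have its own transformations $f^t$. For every $n$ there is $\Delta_n>0$ such that the minimax absolute error for $\pi_{12}$ is at least $\Delta_n$ for all $T$. This holds even for $d=M=2$ and $\theta=1/4$.*

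*Proof.* Let $P(\rho)$ be the vector of probabilities of the within-subject rank configurations when the latent correlation is $\rho$. It is real analytic on $(-1,1)$. A linear functional that vanishes on $P([1/4,1/2])$ therefore vanishes at $P(0)$. So $P(0)=\sum_ic_iP(\rho_i)$ for finitely many $\rho_i\in[1/4,1/2]$. The measure $\nu=\delta_0-\sum_ic_i\delta_{\rho_i}$ has total mass zero. Its populations (3.2) have the same law of ranks, and their prevalences differ by $2\Delta_n:=2/\|\nu\|$.

General estimators are reduced to ranks by a Ramsey argument, as in Moran et al. (1985). Fix an estimator $\widetilde\pi$ with values in $[0,1]$, and fix $\eta>0$. For $a\in\mathbb N^{2nT}$, let $g(a)$ be the average of $\widetilde\pi$ over the cube $a+[0,1)^{2nT}$. By Ramsey's theorem there is an infinite set $\mathcal A\subset\mathbb N$ such that, on arrays with distinct entries in $\mathcal A$, $g$ is within $\eta$ of a function of the order of the entries.

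Give the $2T$ variables $(t,j)$ disjoint blocks of $R$ consecutive elements of $\mathcal A$. Let each margin be uniform on the union of the intervals $[a,a+1)$ over its block. A copula density is the $L^1$ limit of its averages over the grid of mesh $1/R$. Hence, as $R\to\infty$, the fractional parts of the data become uniform and independent of the integer parts, in total variation. Ties among the integer parts have vanishing probability. Without ties, their order is determined by the within-subject ranks.

The expectations of $\widetilde\pi$ under the two populations thus differ by at most $2\eta+o(1)$. Mixing a small Gaussian component into each margin makes the transformations strictly increasing. By Scheffé's lemma, this changes the expectations arbitrarily little. Since $\eta$ is arbitrary, the worst-case error is at least $\Delta_n$. □

## 6 Applications

### 6.1 A Common Graph with Individual Edges

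In the simulations of Han et al. (2013), the subjects share their transformations, and each graph is a common graph with ten random edges added. Suppose that the common graph has maximum degree $m\le(d-1)/2$, that the added edges are uniform and independent across subjects, and that the parameters lie in $\Xi$.

A given node meets an added edge with probability at most $40/d$. By Hoeffding's inequality, with probability at least $1-1/d$ the subjects have $(m,\varepsilon)$-pools with $\varepsilon=40/d+\sqrt{(\log d)/T}$. The common graph is then the sparse median graph of its size, with gap at least $1-\varepsilon$, once $\varepsilon<1$.

For fixed $(m,\theta,M)$, Theorem 5.4 recovers it with probability tending to one whenever $d\to\infty$ and $T/\log d\to\infty$. The weights may vary arbitrarily within $\Xi$. Only one time point per subject is used, so serial dependence within a scan has no effect.

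### 6.2 Populations of Causal Models

Suppose that each subject follows a linear Gaussian structural equation model with its own directed acyclic graph, coefficients and noise variances. Assume the bounds on means and spectra in Definition 3.1. Assume also $\lambda$-strong faithfulness: every partial correlation not forced to vanish by d-separation has absolute value at least $\lambda$.

**Corollary 6.1.** *The population distribution of the Markov equivalence class is determined by one observation per subject, and can be estimated at a rate polynomial in $T$.*

*Proof.* Let $\mathcal C$ contain all triples. Since $\Omega^S_{jj}\ge1/M$, condition (3.1) holds with $\theta=\lambda/M$. The pattern lists the pairwise d-separations, and these determine the equivalence class. Apply Theorem 5.1 and Corollary 5.2. □

## 7 Discussion

The minimum signal condition is usually imposed so that each individual graph can be recovered. In a population it has a second role: it lowers the number of observations needed from each subject from $d$ to one. Unknown margins, which do not slow the estimation of a single graph (Liu et al., 2012), are compatible with this conclusion when they are shared. When they vary between subjects, the conclusion fails for every fixed scan length.

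The constants in Theorem 5.4 are large, and no claim is made that (4.1) is competitive at current cohort sizes. Theorem 5.5 shows that slow worst-case rates are unavoidable for weak edges, especially with a single observation.

Three questions remain open. The bounds on the exponent for $n\ge2$ differ by a factor $\log^2(1/\theta)$. The lower bound for $n=1$ uses subject-specific variances, so the exponent in model (N) may be larger. Finally, it is not known whether the exponential dependence on the pool size $m$ is necessary.
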